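\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dv}{\nabla\!\cdot}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Electrostatics of Noise:\\ Which Regular Noise-Blind Models Descend an Energy\\ and Sample Finite Data Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model without noise conditioning learns one static vector field by regression and samples by following it. One would like this field to descend an energy, and its trajectories to end on the data with the correct probabilities. Sufficient conditions for each property are known for particular models.

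We give necessary and sufficient conditions for the optimal field to have these properties on every finite weighted dataset. The corruption need not be affine or Gaussian. We assume that it acts on each data point separately and that the model is \emph{regular}: the flux generated by a data point is smooth away from that point, points at it with power-law strength nearby, and obeys a mild decay bound. In dimension $D\ge3$, if each dataset's field is a gradient in some Riemannian metric, then a single metric serves all datasets. In dimension $D\ge2$, exact sampling from a continuous positive source density is equivalent to Gauss's law, and exactness on datasets of at most three points already implies it.

For $D\ge3$, a regular model therefore has both properties if and only if it is a Poisson flow in a fixed, possibly anisotropic, medium. As an application, no regular straight-path model with a positive Schwartz noise density and a power-law weight at low noise is a Riemannian gradient flow for all datasets, and only the constant weight makes such a model exact.
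\end{abstract}

\section{Introduction}

Diffusion and flow models \cite{ho,song,lipman} normally tell the network how noisy its input is. This information can often be withheld at little cost \cite{sun,kadkhodaie}. The network then represents an \emph{autonomous} vector field, and sampling resembles optimization. Equilibrium Matching (EqM) \cite{wang} is built on this resemblance.

Sahraee-Ardakan, Delbracio and Milanfar \cite{source} raise two questions about such a field: whether it generates the data, and whether it descends a global energy. For affine Gaussian corruption, they write it as a rescaled gradient of the marginal energy, plus a linear drift and a correction term. They argue that the correction is negligible in high dimension or near the data, and interpret generation as a Riemannian gradient flow.

Neither question is settled by inspecting a formula for the field. A field that is not the gradient of the marginal energy might be the gradient of another energy, in a metric tailored to the dataset. Likewise, a field that violates the known sufficient condition for exact sampling \cite{btm} might still have basins of the correct mass.

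We show that neither kind of accident can occur for all datasets at once. Our results concern the population-optimal field of a regular model (Definition~\ref{def:regular}) on finite weighted datasets. The argument has four parts.

\begin{enumerate}
\item \textbf{One Metric for All Data.} For $D\ge3$, the field is a Riemannian gradient for every dataset if and only if a single data-independent metric works, with an energy that is a sum over data points. Otherwise some dataset has a spiral equilibrium. If $D\ge4$ and the singularity has order $s>2$, some dataset then has a periodic orbit (Theorem~\ref{thm:energy}).
\item \textbf{Exactness Is Gauss's Law.} For $D\ge2$, the sampler is exact from a continuous positive source density if and only if its flux, after a fixed rescaling, has divergence equal to source minus data (Theorem~\ref{thm:gauss}).
\item \textbf{Classification.} For $D\ge3$, the models with both properties are the electrostatic ones. Their trajectories are determined by the source and a conductivity tensor (Theorem~\ref{thm:main}).
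\item \textbf{Standard Models.} For $D\ge3$, we decide both properties for five standard parameterizations, and for straight paths with any positive Schwartz noise density and a power-law weight at low noise (Table~\ref{tab:models} and Corollary~\ref{cor:straight}).
\end{enumerate}

\section{Related Work}

\paragraph{Noise-Blind Denoising.}
Sun et al.\ \cite{sun} and Kadkhodaie et al.\ \cite{kadkhodaie} compare blind samplers with conditioned ones when the noise level can be inferred from the input. Their guarantees are approximate, as is the alignment with the marginal energy in \cite{source}. We study exact properties in a fixed dimension, so our negative results are compatible with such approximations.

\paragraph{Energy Landscapes.}
The descent guarantee for EqM assumes that the field is conservative \cite{wang}. Querol, Hayashi and Nagahara \cite{querol} show that the optimal EqM field is a mixture of gradients that need not be conservative. For additive Gaussian noise, Zhou, Zhang and Wright \cite{zhou} work with a fixed landscape whose gradient is the exact blind target. Theorem~\ref{thm:energy} allows general corruptions and arbitrary data-dependent metrics. Its linear algebra is in the spirit of the fact that a space of real diagonalizable matrices of maximal dimension is conjugate to the symmetric matrices \cite{rande}.

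\paragraph{Electrostatic Transport.}
Flux conservation determines the basins of a Coulomb field. This idea underlies gravitational allocation \cite{nsv,cppr} and Poisson Flow Generative Models \cite{pfgm}. Christensen et al.\ \cite{christensen} build time-homogeneous stochastic samplers from Green functions.

The closest work is Beckmann Transport Models \cite{btm}. It proves that a divergence equation, with conditions near the data and at infinity, is \emph{sufficient} for exact autonomous transport. It also constructs weighted Coulomb transports and observes that the EqM loss can be biased; see also \cite{eqfm}. The sufficiency half of Theorem~\ref{thm:gauss} is a version of that result, and we include a short proof for completeness. Our contribution is necessity.

\section{Preliminaries: A Kernel Formulation}

A \emph{dataset} is a probability measure $\mu=\sum_i\mu_i\delta_{x_i}$ on $\R^D$ with finite support. Given a data point $x$, training draws an input $U$ and a target $Y$ from a law that depends only on $x$. Any noise level is hidden inside this law. The network minimizes $\E|f(U)-Y|^2$.

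Let $p_x$ be the density of $U$ given $x$, assumed smooth and positive away from $x$. Define the \emph{flux kernel}
\[
F_x(u)=-p_x(u)\,\E[Y\mid U=u,\ x].
\]
By Bayes' rule, the minimizer satisfies
\begin{equation}\label{eq:field}
-f^*=\frac{F_\mu}{p_\mu},\qquad F_\mu=\sum_i\mu_iF_{x_i},\qquad p_\mu=\sum_i\mu_ip_{x_i}.
\end{equation}
The marginal energy of \cite{source} is $-\log p_\mu$. The sampler follows $\dot u=-f^*(u)$ in $\R^D\setminus\supp\mu$ for as long as the solution exists. Its trajectories are those of $F_\mu$ up to a change of speed, so we work with $F_\mu$.

\begin{definition}[Regular Model]\label{def:regular}
A model is \emph{regular of order $s>1$} if the following hold.
\begin{enumerate}
\item[(R1)] $F_x(u)$ is smooth in $(x,u)$ for $u\ne x$.
\item[(R2)] There are $\beta\in(0,1)$ and a function $k_x(z)>0$, smooth in $(x,z)$ for $z\neq0$ and positively homogeneous of degree $-s$ in $z$, such that
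\[
F_x(x+z)=-k_x(z)\,z+e_x(z),\qquad |e_x(z)|+|z|\,|\nabla e_x(z)|\le C|z|^{1-s+\beta}
\]
for $0<|z|\le1$. The constant $C$ is locally uniform in $x$.
\item[(R3)] If $s=D$, define the \emph{charge} $q(x)=\int_{|\theta|=1}k_x(\theta)\,d\theta$. Then, for each $x$,
\[
\int_{R<|u|<2R}\frac{|F_x(u)|}{q(u)}\,du=o(R)\qquad(R\to\infty).
\]
\end{enumerate}
\end{definition}

Condition (R2) says that training reaches arbitrarily small corruptions, and that the field undoes them to leading order. The profile $k_x$ need have no symmetry. Condition (R3) holds whenever $\E[|Y|\mid x]<\infty$ and $\inf q>0$.

The affine models of \cite{sun,source} take $U=a(t)x+b(t)\xi$ and $Y=c(t)x+d(t)\xi$, with noise $\xi$ and a hidden level $t$. Lemma~\ref{lem:affine} shows that those in Table~\ref{tab:models} are regular, and that they remain so when the Gaussian is replaced by any positive Schwartz density.

\begin{definition}[Energy and Exactness]
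A model is \emph{energy-based} if, for each dataset $\mu$, there are a continuous Riemannian metric $g$ and a $C^2$ function $E$ on $\R^D\setminus\supp\mu$ such that $F_\mu=-g^{-1}\nabla E$.

A \emph{source} is a continuous positive probability density $\gamma$ on $\R^D$. A model is \emph{exact on $\mu$} if $\gamma$-almost every trajectory of $F_\mu$ converges to a data point and the limit has law $\mu$. It is \emph{exact} if this holds for every dataset, with the same source.
\end{definition}

The metric and the energy may depend on $\mu$ in any way. Replacing $F_\mu$ by $-f^*$ gives the same notion, since $p_\mu$ can be absorbed into $g$.

\begin{table}[t]
\centering
\caption{Standard blind models in dimension $D\ge3$, with Gaussian $\xi$ and $t$ uniform on $[0,1]$. The circle is $(a,b)=(\cos\frac{\pi t}2,\sin\frac{\pi t}2)$. ``No'' in the last column holds for every source. Proofs are in Appendix~\ref{app:affine}.}
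\label{tab:models}
\medskip
\begin{tabular}{lccccc}
\toprule
\textbf{Model}&$(a,b)$&\textbf{Target}&$s$&\textbf{Energy-based}&\textbf{Exact}\\
\midrule
Noise prediction&circle&$\xi$&$D$&Yes&No\\
Denoising residual&$(1,t)$&$t\xi$&$D-1$&Yes&No\\
Flow Matching&$(1-t,t)$&$\xi-x$&$D$&No&Yes \cite{btm}\\
Equilibrium Matching&$(1-t,t)$&$t(\xi-x)$&$D-1$&No&No\\
Velocity prediction&circle&$\dot ax+\dot b\xi$&$D$&Yes&Yes\\
\bottomrule
\end{tabular}
\end{table}

\section{The Rigidity of Riemannian Gradient Flow}

A \emph{spiral} is a zero of $F_\mu$, away from the data, at which the Jacobian has a non-real eigenvalue.

\begin{theorem}[One Metric for All Data]\label{thm:energy}
For a regular model of order $s$ in dimension $D\ge3$, the following are equivalent.
\begin{enumerate}
\item[(a)] The model is energy-based.
\item[(b)] No dataset has a spiral.
\item[(c)] There are a smooth field $A$ of symmetric positive definite matrices on $\R^D$ and smooth functions $G_x$ on $\R^D\setminus\{x\}$ such that
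\[
F_x(u)=A(u)\nabla G_x(u)\qquad\text{for all }u\neq x.
\]
\end{enumerate}
If $D\ge4$ and $s>2$, they are also equivalent to:
\begin{enumerate}
\item[(d)] No dataset has a nonconstant periodic orbit.
\end{enumerate}
When (c) holds, $A$ is unique up to a constant factor, and each $k_x^{-2/s}$ is a quadratic form.
\end{theorem}

Condition (d) is much weaker in appearance than (c). It holds as soon as each dataset admits some function that strictly decreases along nonconstant trajectories.

The proof, in Appendix~\ref{app:energy}, uses data points as probes. Points placed very near $u$ change the Jacobian at $u$ while barely changing the field there. These probes create a spiral unless $k_u$ has ellipsoidal level sets and every Jacobian at an equilibrium is self-adjoint for the corresponding inner product. This symmetry is a first-order differential equation shared by all the $F_x$. For $D\ge3$ it integrates to (c).

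\section{Exact Sampling as Gauss's Law}

\begin{theorem}[Gauss's Law]\label{thm:gauss}
For a regular model of order $s$ in dimension $D\ge2$ and a source $\gamma$, the following are equivalent.
\begin{enumerate}
\item[(a)] The model is exact.
\item[(b)] The model is exact on all datasets with at most three points.
\item[(c)] $s=D$ and, for every $x$, in the sense of distributions in $u$,
\begin{equation}\label{eq:gauss}
\dv\Big(\frac{F_x(u)}{q(u)}\Big)=\gamma-\delta_x.
\end{equation}
\end{enumerate}
\end{theorem}

Exactness on one dataset prescribes only finitely many basin masses, whereas \eqref{eq:gauss} holds at every point. The link is a test charge. Add a point $y$ of small weight $\eps$ to a dataset. It captures a tube of trajectories of width about $\eps^{1/(s-1)}$, and hence of cross-section about $\eps^{(D-1)/(s-1)}$. This suggests that exactness requires $s=D$. The captured mass then measures the density of trajectories at $y$, which must be independent of the rest of the dataset. Appendix~\ref{app:gauss} gives the proof. It uses only lower bounds on basin masses, so it needs no control of trajectories over infinite times.

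\section{Autonomous Generation as Electrostatics}

\begin{theorem}[Classification]\label{thm:main}
Let $D\ge3$. A regular model is both energy-based and exact from a source $\gamma$ if and only if $s=D$ and there are a smooth symmetric positive definite field $A$ and functions $G_x$ with
\begin{equation}\label{eq:electro}
F_x=q\,A\nabla G_x,\qquad \dv(A\nabla G_x)=\gamma-\delta_x\qquad\text{for all }x.
\end{equation}
In that case:
\begin{enumerate}
\item[(i)] $F_x/q$, and hence every trajectory, is determined by $A$ and $\gamma$.
\item[(ii)] The sampler is the gradient flow of $E_\mu=-\sum_i\mu_iG_{x_i}$ in the metric $(p_\mu/q)A^{-1}$.
\item[(iii)] $E_\mu$ has no local minimum away from the data, and $-E_\mu(u)\asymp|u-x_i|^{2-D}$ near each $x_i$.
\end{enumerate}
\end{theorem}

Equation \eqref{eq:electro} describes a current that enters a medium of conductivity $A$ with density $\gamma$ and leaves at $x$. The noise law, path, target and noise-level prior can thus affect the trajectories only through $A$ and $\gamma$. Part (iii) bears on the infinitely deep wells discussed in \cite{source}: in the additive energy $E_\mu$ they are unavoidable, and their exponent is fixed. The proof is in Appendix~\ref{app:main}.

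\section{Consequences for Standard Models}

\paragraph{Straight Paths.}
Flow Matching and EqM belong to the family
\[
U=(1-t)x+t\xi,\qquad Y=d(t)(\xi-x),\qquad t\sim p(t).
\]
Their trajectories depend on $p$ and $d$ only through the weight $w=pd$.

\begin{corollary}\label{cor:straight}
Let $D\ge3$, and let $\xi$ have a positive Schwartz density. Suppose that $w(t)=w_0t^j(1+O(t))$ on $(0,1]$, with $w_0>0$ and $-1<j<D-1$.
\begin{enumerate}
\item[(i)] The model is not energy-based. If $D\ge4$ and $j<D-2$, some dataset has a nonconstant periodic orbit.
\item[(ii)] The model is exact from some source if and only if $w=w_0$ almost everywhere.
\end{enumerate}
\end{corollary}

Within this family, the reweighting of EqM proposed in \cite{btm,eqfm} is therefore the only exact one. Periodic orbits are compatible with exactness, because they may occupy a null set.

\paragraph{A Model with Both Properties.}
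Velocity prediction on the circle satisfies \eqref{eq:electro} with Gaussian $\gamma$ and $A=\gamma I$. Here $\nabla G_x$ is the time integral of the gradient of the Ornstein--Uhlenbeck transition density from $x$, taken relative to $\gamma$. Like the marginal energy, its energy is obtained by integrating out the noise level.

\section{Conclusion}

For regular models in dimension at least three, exact sampling and energy descent on all finite datasets characterize electrostatic transport. Each property also has its own test: a common metric for energy descent, and Gauss's law for exactness.

These are worst-case statements about the population optimum and the continuous-time sampler run to its end. They do not quantify the bias or rotation on natural data. They do not cover training with a positive minimum noise level, or dataset-dependent couplings such as minibatch optimal transport. A quantitative version, in which nearly exact energy descent implies a nearly electrostatic flux, remains open.

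\appendix
\part*{Appendices}

\section{Derivation of the Common Metric}\label{app:energy}

We use two classical results.
\begin{itemize}
\item \emph{Jordan--von Neumann} \cite{jvn}. A norm that satisfies the parallelogram law comes from an inner product.
\item \emph{Hopf bifurcation} (see \cite{cr}). Let $X_\tau$ be a smooth family of smooth vector fields vanishing at $u$. Suppose that $\nabla X_{\tau_0}(u)$ has simple eigenvalues $\pm i\omega$ with $\omega>0$, and no others on the imaginary axis. Suppose also that the real part of this pair has nonzero derivative at $\tau_0$. Then $X_\tau$ has a nonconstant periodic orbit near $u$ for some $\tau$ near $\tau_0$.
\end{itemize}

\subsection{The Cone of Jacobians}

Fix $u$, and extend $\nu\mapsto F_\nu$ linearly to finitely supported signed measures with $u\notin\supp\nu$. Define the convex cone
\[
\cC=\{\nabla F_\nu(u):\ \nu\ge0,\ F_\nu(u)=0\}.
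\]
Up to a positive factor, its nonzero elements are Jacobians at equilibria of datasets. Put
\[
n=k_u^{-1/s},\qquad P_z=\frac{z\,\nabla n(z)^{\top}}{n(z)}\quad(z\ne0).
\]
The function $n$ is positively homogeneous of degree one. By Euler's identity, $P_z$ is a projection onto $\R z$, of trace one. Let $\cQ$ be the convex hull of the $P_z$.

\begin{lemma}[Probes]\label{lem:probe}
Every vector $v$ equals $F_\nu(u)$ for some $\nu\ge0$ of mass $O(|v|)$, supported on a fixed finite set. Moreover, $sQ-I\in\overline{\cC}$ for every $Q\in\cQ$.
\end{lemma}

\begin{proof}
By (R2), the direction of $F_{u\pm re_i}(u)$ tends to $\pm e_i$ as $r\to0$. For a fixed small $r$, these $2D$ vectors positively span $\R^D$. This proves the first claim.

For $z\neq0$, (R2) also gives
\[
r^sF_{u-rz}(u)=O(r),\qquad r^s\nabla F_{u-rz}(u)\to k_u(z)(sP_z-I).
\]
By the first claim, we can cancel the value $O(r)$ while changing the Jacobian by $O(r)$. Hence $sP_z-I\in\overline\cC$, and the second claim follows by convexity.
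\end{proof}

\begin{lemma}[Planar Alternative]\label{lem:plane}
Let $W$ be a two-dimensional subspace. Either $n|_W$ is a Euclidean norm, or some convex combination $Q$ of $\{P_z:z\in W\setminus\{0\}\}$ satisfies $Q|_W=\frac12I+N$, where $N$ has nonzero purely imaginary eigenvalues.
\end{lemma}

\begin{proof}
Let $\Gamma=\{z\in W:n(z)=1\}$, with outer unit normal $\mathbf n$ in $W$. By the divergence theorem, $\int_\Gamma z\,\mathbf n^\top$ is a positive multiple of the identity of $W$. The matrix $z\,\mathbf n^\top$ is a positive multiple of $P_z|_W$. Thus $\frac12I$ is an average of the $P_z|_W$ with everywhere positive weight, and it lies in the relative interior of their convex hull.

If these matrices span all operators on $W$, their convex hull contains a neighborhood of $\frac12I$ among matrices of trace one. This gives the second alternative.

Otherwise, some operator $L\ne0$ on $W$ satisfies $\tr(LP_z|_W)=0$ for all $z\in W\setminus\{0\}$. This says that $\nabla n(z)\cdot Lz=0$, so $n|_W$ is invariant under $e^{tL}$. Since $n$ is comparable to $|\cdot|$, this group is bounded. A nontrivial bounded one-parameter subgroup of $GL_2(\R)$ is conjugate to the rotation group. Hence $\Gamma$ is a centered ellipse.
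\end{proof}

Call $u$ \emph{symmetric} if $n(z)^2=z^\top Bz$ for a positive definite $B$, and $BM$ is symmetric for every $M\in\cC$.

\begin{lemma}[Spirals and Cycles]\label{lem:spiral}
If $u$ is not symmetric, some dataset has a spiral at $u$. If also $D\ge4$ and $s>2$, some dataset has a nonconstant periodic orbit.
\end{lemma}

\begin{proof}
If $n$ is Euclidean on every plane, then it is Euclidean by the Jordan--von Neumann theorem. There are therefore two cases.

\emph{Case 1.} The second alternative of Lemma~\ref{lem:plane} holds for some $W$ and $Q$. Then $sQ-I\in\overline\cC$ has non-real eigenvalues.

\emph{Case 2.} The function $n$ is Euclidean and, in linear coordinates with $B=I$, some $M\in\cC$ is not symmetric. Now $\cQ$ consists of all positive semidefinite matrices of trace one. Let $S_0$ be the traceless symmetric part of $M$. For small $\delta>0$, the matrix
\[
s\Big(\frac ID-\frac\delta sS_0\Big)-I+\delta M\in\overline\cC
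\]
is a scalar plus a nonzero antisymmetric matrix. It has non-real eigenvalues.

In both cases, nearby elements of $\cC$ also have non-real eigenvalues. This gives a spiral.

\medskip
Now let $D\ge4$ and $s>2$. In Case 2, choose a plane $W$ on which the antisymmetric part of $M$ is nonzero as a bilinear form. Maximizing a linear function on $\{n=1\}$ shows that $\nabla n$ takes every direction. We can therefore choose $z_0,z_1$ with
\[
\nabla n(z_0)\perp W,\qquad \nabla n(z_1)\perp W+\R z_0.
\]
Put $Q_0=P_{z_0}$ if $s\ne3$, and $Q_0=\frac12(P_{z_0}+P_{z_1})$ if $s=3$. Then $Q_0$ vanishes on $W$. On $\R^D/W$, the eigenvalues of $(s-2)Q_0-I$ lie in $\{s-3,-1\}$ or in $\{-\frac12,-1\}$, respectively. They are real and nonzero.

In Case 1, consider for small $|\tau|$ the matrices
\[
M_\tau=(2+\tau)Q+(s-2-\tau)Q_0-I\in\overline\cC.
\]
They preserve $W$ and act there as $\frac\tau2I+(2+\tau)N$. On the quotient they act as $(s-2-\tau)Q_0-I$, since $Q$ has range in $W$. Hopf's eigenvalue conditions hold at $\tau=0$.

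In Case 2, let $\Pi$ be the orthogonal projection onto $W$. Write $\Pi M\Pi=c_0\Pi+S+N$, with $S$ symmetric and traceless and $N\neq0$ antisymmetric. For $\tau$ in a bounded interval around $-2c_0$ and small $\delta>0$, put
\[
M_\tau=(2+\delta\tau)\frac{\Pi-\delta S}2+(s-2-\delta\tau)Q_0-I+\delta M\in\overline\cC.
\]
At $\delta=0$ this matrix is symmetric, with kernel $W$. By first-order perturbation theory, its restriction to the spectral subspace near $W$ is similar to
\[
\delta\big[(\tfrac\tau2+c_0)I+N+O(\delta)\big],
\]
where the error is $O(\delta)$ in $C^1$ as a function of $\tau$. The other eigenvalues stay away from the imaginary axis. For a fixed small $\delta$, Hopf's eigenvalue conditions hold at some $\tau$ near $-2c_0$.

In both cases $M_\tau$ traces a line segment in $\overline\cC$. Approximate its endpoints by $\nabla F_{\nu_\pm}(u)\in\cC$, and interpolate linearly between $\nu_-$ and $\nu_+$. The resulting fields all vanish at $u$. A transversal crossing of a simple pair persists under small changes of the segment, so Hopf's theorem gives a periodic orbit.
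\end{proof}

\subsection{Integration}

\begin{lemma}\label{lem:integrate}
If $D\ge3$ and every point is symmetric, then Theorem~\ref{thm:energy}(c) holds.
\end{lemma}

\begin{proof}
The matrix $B(u)$ is smooth in $u$ because $k$ is smooth. Let $\omega_\nu$ be the one-form with coefficient vector $BF_\nu$, and write $\omega_x$ when $\nu=\delta_x$.

\emph{Step 1: A common equation.} Suppose that a signed measure $\nu=\nu_+-\nu_-$ satisfies $F_\nu(u)=0$. By Lemma~\ref{lem:probe}, we may add one nonnegative measure to both $\nu_\pm$ so that both fields vanish at $u$. Thus $\nabla F_\nu(u)\in\cC-\cC$, and symmetry gives $d\omega_\nu(u)=0$. Since the $\omega_x(u)$ span all covectors, there is a unique linear map $T(u)$ from covectors to two-forms with
\begin{equation}\label{eq:T}
d\omega_x(u)=T(u)\,\omega_x(u)\qquad\text{for all }x\ne u.
\end{equation}
Locally, $D$ of the forms $\omega_x$ constitute a smooth basis, so $T$ is smooth.

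\emph{Step 2: Blow-up.} Fix $x$, choose linear coordinates with $B(x)=I$, and write $T=T(x)$ and $z^\flat=\sum_iz_i\,dz_i$. By \eqref{eq:T}, the two-forms
\[
z\longmapsto-r^{s-1}T(x+rz)\,\omega_x(x+rz)
\]
are exact on $\{z\neq0\}$. By (R2), they converge locally uniformly to $\sigma=|z|^{-s}\,Tz^\flat$ as $r\to0$. Hence $\sigma$ is closed, and its integral over the unit sphere of every three-dimensional subspace is zero.

On such a sphere, $\sigma=Tz^\flat$. By Stokes' theorem, the constant three-form $d(Tz^\flat)$ vanishes on every three-dimensional subspace, so it is zero. It follows that
\[
0=d\sigma=-s|z|^{-s-2}\,z^\flat\wedge Tz^\flat.
\]
Thus $\zeta\wedge T\zeta=0$ for every covector $\zeta$.

\emph{Step 3: The form of $T$.} Taking $\zeta=dz_i$ gives $T\,dz_i=\alpha_i\wedge dz_i$ for some covector $\alpha_i$. Taking $\zeta=dz_i+dz_j$ gives $(\alpha_i-\alpha_j)\wedge dz_i\wedge dz_j=0$. The $l$-th coefficient of $\alpha_i$ is therefore the same for all $i\neq l$. Let $\alpha$ have these common coefficients. Then $T\zeta=\alpha\wedge\zeta$ for all $\zeta$. The covector $\alpha$ is determined linearly by $T$, so it defines a smooth one-form on $\R^D$.

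\emph{Step 4: An integrating factor.} Differentiating $d\omega_x=\alpha\wedge\omega_x$ gives $d\alpha\wedge\omega_x=0$. The $\omega_x$ span all covectors and $D\ge3$, so $d\alpha=0$. Write $\alpha=dh$ on $\R^D$. Then $e^{-h}\omega_x$ is closed on the simply connected set $\R^D\setminus\{x\}$, and equals $dG_x$ for some $G_x$. This is (c), with $A=e^hB^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
If (c) holds, take $g=A^{-1}$ and $E=-\sum_i\mu_iG_{x_i}$ to obtain (a). Under (a), the Jacobian at a zero is $-g^{-1}\nabla^2E$, which is similar to a symmetric matrix. This gives (b). Also, $E$ strictly decreases along nonconstant trajectories, which gives (d).

Conversely, assume (b), or assume (d) with $D\ge4$ and $s>2$. Every point is symmetric by Lemma~\ref{lem:spiral}. Lemma~\ref{lem:integrate} gives (c), and each $k_x^{-2/s}$ is quadratic.

For uniqueness, suppose that $A'$ also satisfies (c). Work at a point $u$, in coordinates with $B(u)=I$. Then $A'(u)^{-1}M$ is symmetric for every $M\in\overline\cC$. By Lemma~\ref{lem:probe}, $A'(u)^{-1}$ commutes with every $P_z$, so it is scalar. Hence $A'=A/\phi$ for a smooth function $\phi>0$. Each $\phi\,dG_x$ is closed, so $d\phi\wedge dG_x=0$ for all $x$. This forces $d\phi=0$.
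\end{proof}

\section{Derivation of Gauss's Law}\label{app:gauss}

In this appendix $t$ denotes flow time and $\hat z=z/|z|$. When $s=D$, we replace $F_x(u)$ by $F_x(u)/q(u)$. This preserves regularity and all trajectories, and makes $q\equiv1$.

\subsection{Occupation Densities and Sufficiency}

Let $X$ be a positive multiple of some $F_\mu$. Let $z_t$ be its maximal \emph{backward} trajectory from $u$, so that $\dot z_t=-X(z_t)$. Define
\[
J_t=\exp\Big(-\int_0^t(\dv X)(z_{t'})\,dt'\Big),\qquad m_X(u)=\int\gamma(z_t)J_t\,dt,
\]
where the last integral runs over the lifetime of $z$. By Liouville's formula, $J_t$ is the Jacobian determinant of the backward flow. For any $T$ within the lifetime,
\begin{equation}\label{eq:split}
m_X(u)=\int_0^T\gamma(z_t)J_t\,dt+J_T\,m_X(z_T).
\end{equation}
For the forward trajectory $u_t$ with $u_0\sim\gamma$, a change of variables gives
\begin{equation}\label{eq:occ}
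\E\int\phi(u_t)\,dt=\int\phi\,m_X\,du\qquad(\phi\ge0).
\end{equation}

By (R2) and $s>1$, every sufficiently small ball $\mathcal B$ around a data point $y$ is \emph{absorbing}: $X$ points strictly inward on $\partial\mathcal B$, and all points of $\mathcal B$ flow to $y$. Every trajectory that reaches $y$ from outside crosses $\partial\mathcal B$ exactly once. Parameterizing these trajectories by their crossing points gives
\begin{equation}\label{eq:basin}
\gamma(\text{basin of }y)=\gamma(\mathcal B)+\int_{\partial\mathcal B}m_X\,|X\cdot\mathbf n|\,dS.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}, (c)$\Rightarrow$(a)]
Take $X=F_\mu$. Away from the data, $\dv X=\gamma$. Hence $\gamma(z_t)J_t=-\dot J_t$ and $m_X\le1$.

By \eqref{eq:occ} and (R3), the expected length of a trajectory inside $\{R<|u|<2R\}$ is $o(R)$. The probability of crossing this annulus therefore tends to zero, and almost every trajectory is bounded. Since $1+|X|$ is locally integrable, \eqref{eq:occ} shows that almost every trajectory has finite lifetime and finite length. It converges, and by maximality its limit is a data point.

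The flux through a small sphere around $x_i$ tends to $\mu_i$ as the sphere shrinks. By \eqref{eq:basin}, the basin of $x_i$ has mass at most $\mu_i$. The basin masses sum to one, so equality holds for every $i$.
\end{proof}

The implication (a)$\Rightarrow$(b) is immediate. The rest of this appendix proves (b)$\Rightarrow$(c).

\subsection{Weak Singularities}

\begin{lemma}\label{lem:weak}
If the model is exact on all datasets with at most two points, then $s\ge D$.
\end{lemma}

\begin{proof}
Suppose that $s<D$. Consider the field $F_0+\eps F_y$, where $y=re$, $|e|=1$ and $0<r<\rho$. Put
\[
\ell=\eps^{1/(s-1)},\qquad h(z)=|\hat z-e|.
\]
We will choose a large number $L$, and then $\eps$, $\rho$, $e$ and $r$, in that order. We always require $L\ell\le1$ and take $\rho$ small. Constants $C$ and $c_1>0$ depend only on the model near the origin.

\emph{Step 1: Trajectories outside a narrow cone reach the heavy point.} Work in the region
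\[
\mathcal R=\{0<|z|\le\rho,\ h(z)\ge L\ell\},
\]
and write $\lambda=|z|/r$. The identity $|z-y|^2=(|z|-r)^2+r|z|h^2$ gives
\[
|z-y|\ge c_1r\,(|\lambda-1|+L\ell),\qquad \chi:=\eps\Big(\frac{|z|}{|z-y|}\Big)^{s-1}\le CL^{1-s}.
\]
For large $L$, we have $\chi\le1$, and (R2) gives $\frac d{dt}|z|\le-c_1|z|^{1-s}$ in $\mathcal R$.

The leading term of $F_0$ is radial. The component of $z-y$ orthogonal to $z$ has length at most $rh$. Using $|z|$ as the parameter along a trajectory, we obtain
\[
\Big|\frac{dh}{d|z|}\Big|\le\frac{C\eps r|z|^{s-2}}{|z-y|^s}\,h+C|z|^{\beta-1}+C\chi\frac{|z-y|^\beta}{|z|}.
\]
The integral of the coefficient of $h$ is at most
\[
C\eps\int_0^\infty\frac{\lambda^{s-2}\,d\lambda}{(|\lambda-1|+L\ell)^s}\le C\eps(L\ell)^{1-s}=CL^{1-s}.
\]
Fix $L$ so that this is at most $\log2$.

The other two terms have integral at most $C\rho^\beta$. For the last term, use $|z-y|\le3|z|$ when $\lambda\ge\frac12$. When $\lambda<\frac12$, use $\chi\le C\lambda^{s-1}$ and $|z-y|\le2r$.

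By Gr\"onwall's inequality, a trajectory that starts at $|z|=\rho$ with $h\ge4L\ell$ satisfies $h\ge2L\ell-C\rho^\beta$ while it remains in $\mathcal R$. If $C\rho^\beta<L\ell$, it never leaves $\mathcal R$ and converges to $0$.

\emph{Step 2: Some cone carries too little mass.} Let $\varsigma$ be the normalized area of the spherical cap $\{|\theta-e|\le4L\ell\}$. Since $s<D$, we have $\varsigma=O(\ell^{D-1})=o(\eps)$. Fix $\eps$, and then $\rho$, so that Step 1 applies, the ball $\mathcal B=\{|z|\le\rho\}$ is absorbing for $F_0$, and
\[
\varsigma+\gamma(\mathcal B)<\frac\eps{1+\eps}.
\]
By exactness on $\delta_0$, almost every trajectory of $F_0$ that starts outside $\mathcal B$ enters it. Averaging over $e$, we can choose $e$ so that the mass entering through the closed cap is at most $\varsigma$.

As $r\to0$, the field $F_0+\eps F_y$ converges to $(1+\eps)F_0$ in $C^1$ on compact sets that avoid $0$. Entrance into $\mathcal B$ is transversal. Hence each initial point whose unperturbed trajectory enters outside the cap lies in the basin of $0$ for all small $r$. By Fatou's lemma,
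\[
\liminf_{r\to0}\gamma(\text{basin of }0)\ge1-\gamma(\mathcal B)-\varsigma>\frac1{1+\eps}.
\]
This contradicts exactness on $(\delta_0+\eps\delta_y)/(1+\eps)$.
\end{proof}

\subsection{The Test Charge}

Let $X=F_\mu$, and let $y\notin\supp\mu$ satisfy $v:=X(y)\ne0$. Let $\bar z_t$ be the backward trajectory of $X$ from $y$, with Jacobian factor $\bar J_t$. Fix $T>0$ within its lifetime such that $\bar z_t\ne y$ for $0<t\le T$. Put
\[
X_\eps=X+\eps F_y,\qquad\ell=\eps^{1/(s-1)}.
\]
Fix $\eta>0$ with $\eta^{1-s}\min_{|\theta|=1}k_y(\theta)>2|v|$, and let $\mathcal B_\eps$ be the ball of radius $\eta\ell$ around $y$. By (R2), this ball is absorbing for $X_\eps$ when $\eps$ is small. At $y+\eta\ell\theta$, its flux element is
\begin{equation}\label{eq:element}
|X_\eps\cdot\mathbf n|\,dS=\ell^{D-1}\eta^{D-s}\big(k_y(\theta)-\eta^{s-1}v\cdot\theta+o(1)\big)\,d\theta.
\end{equation}
The bracket is bounded below by a positive constant.

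\begin{lemma}[Test Charge]\label{lem:test}
Let $\Theta$ be a compact subset of the unit sphere that does not contain $\hat v$. As $\eps\to0$, the backward trajectory of $X_\eps$ from $y+\eta\ell\theta$ converges to $\bar z_t$, uniformly in $\theta\in\Theta$ and $t\in[0,T]$. Its factor $J_t$ is bounded below by a positive constant. If $s=D$, then $J_t\to\bar J_t$ uniformly.
\end{lemma}

\begin{proof}
Take $y=0$ and write $k=k_y$. The backward trajectory $z_t$ never re-enters $\mathcal B_\eps$.

\emph{Inner region.} In the variables $Z=z/\ell$ and $\tau=t/\ell$, the equation converges in $C^1$, locally on $\{Z\ne0\}$, to
\[
Z'=-v+k(Z)Z.
\]
Along this limiting flow, $\eta\le|Z|\le C(1+\tau)$. The quantity $\kappa=-\hat Z\cdot\hat v$ satisfies
\[
\kappa'=|v|(1-\kappa^2)/|Z|.
\]
On $\Theta$, its initial value is bounded away from $-1$. Since $\int^\infty d\tau/(1+\tau)$ diverges, $\kappa\ge3/4$ at a time $\tau_0$ independent of $\theta$. For small $\eps$, the true trajectory therefore has $\kappa>1/2$ at $t=\ell\tau_0$.

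\emph{Intermediate region.} For $\eta\ell\le|z|\le\rho$ we have $\eps|z|^{1-s}\le\eta^{1-s}$. Thus (R2) gives
\[
\dot z=-v+\eps k(z)z+O(\rho^\beta),
\]
uniformly in $\eps$. Fix $\rho$ so that the error is at most $|v|/4$. At $\kappa=1/2$ we then have $|z|\dot\kappa\ge|v|/2$, so $\kappa$ stays above $1/2$. Consequently $\frac d{dt}|z|\ge|v|/4$.

The speed is bounded in this region. There are therefore $t_1\in(0,T]$ and $c_1>0$, independent of $\eps$ and $\theta$, such that
\[
c_1(\ell+t)\le|z_t|\le\rho\qquad(0\le t\le t_1).
\]
It follows that
\begin{align*}
\int_0^{t_1}\eps|F_y(z_t)|\,dt&\le C\int_0^{t_1}\Big(\frac\ell{\ell+t}\Big)^{s-1}dt\longrightarrow0,\\
\int_0^{t_1}\eps|\dv F_y(z_t)|\,dt&\le C\int_0^\infty\frac{\ell^{s-1}}{(\ell+t)^s}\,dt=O(1).
\end{align*}
If $s=D$, homogeneity gives $\dv(k(z)z)=0$. Then $|\dv F_y(z)|\le C|z|^{\beta-D}$, and the second integral is $O(\ell^\beta)$. Gr\"onwall's inequality and the formula for $J_t$ prove all the claims on $[0,t_1]$.

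\emph{Outer region.} On $[t_1,T]$, the trajectory $\bar z$ stays away from $y$ and from the data. Near it, $X_\eps\to X$ in $C^1$, so the claims extend to $[0,T]$.
\end{proof}

\subsection{Necessity}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}, (b)$\Rightarrow$(c)]
By Lemma~\ref{lem:weak}, $s\ge D$. In the setting of the previous subsection, suppose that $\mu$ has at most two points. Exactness on $(\mu+\eps\delta_y)/(1+\eps)$ and \eqref{eq:basin} give
\begin{equation}\label{eq:budget}
\frac\eps{1+\eps}=O(\ell^D)+\int_{\partial\mathcal B_\eps}m_{X_\eps}|X_\eps\cdot\mathbf n|\,dS,
\end{equation}
where the first term on the right is nonnegative.

\emph{Step 1: $s=D$.} Choose a non-data point $y$ in a basin of $F_\mu$. It is neither an equilibrium nor periodic, so Lemma~\ref{lem:test} applies for every $T$ within its backward lifetime. Take $\Theta$ of positive area. By \eqref{eq:split}, $m_{X_\eps}$ is bounded below on the corresponding part of $\partial\mathcal B_\eps$. Equations \eqref{eq:element} and \eqref{eq:budget} then give
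\[
\eps\ge c_1\ell^{D-1}=c_1\eps^{(D-1)/(s-1)}
\]
for some $c_1>0$. This is impossible for small $\eps$ if $s>D$. Hence $s=D$ and $\ell^{D-1}=\eps$. From now on we use the normalization $q\equiv1$.

\emph{Step 2: An upper bound on the occupation density.} For the same $y$, divide \eqref{eq:budget} by $\eps$ and let $\eps\to0$. Lemma~\ref{lem:test} gives
\[
1\ge\int_0^T\gamma(\bar z_t)\bar J_t\,dt\ \int_\Theta\big(k_y(\theta)-\eta^{D-1}v\cdot\theta\big)\,d\theta.
\]
As $\Theta$ increases to the sphere minus $\{\hat v\}$, the last integral tends to $q(y)=1$. Letting $T$ increase to the backward lifetime yields
\begin{equation}\label{eq:mle1}
m_{F_\mu}\le1\quad\text{on the basins of every dataset $\mu$ with at most two points.}
\end{equation}

\emph{Step 3: $\dv F_x\le\gamma$ away from $x$.} Suppose that $\dv F_x>\gamma$ on a nonempty open set. The field $F_x$ cannot vanish identically there. Choose $y$ in this set with $F_x(y)\neq0$, take $\mu=\delta_x$, and choose $T$ so small that $\bar z$ stays in the set and does not return to $y$.

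Now $X_\eps$ is $1+\eps$ times the field of a two-point dataset. Multiplying a field by a constant divides its occupation density by that constant. Thus \eqref{eq:mle1} gives $m_{X_\eps}\le1$ on the basin of $y$.

By \eqref{eq:element}, the total flux into $\mathcal B_\eps$ is $\eps+o(\eps)$. Comparison with \eqref{eq:budget} gives
\[
\int_{\partial\mathcal B_\eps}(1-m_{X_\eps})\,|X_\eps\cdot\mathbf n|\,dS=o(\eps).
\]
The integrand is nonnegative, and a fixed $\Theta$ of positive area carries flux of order $\eps$. Hence there are $\theta_\eps\in\Theta$ with $m_{X_\eps}(y+\eta\ell\theta_\eps)\to1$.

Apply \eqref{eq:split} at these points, and bound $m_{X_\eps}(z_T)$ by one. By Lemma~\ref{lem:test}, the limit is
\[
1\le\int_0^T\gamma(\bar z_t)\bar J_t\,dt+\bar J_T
=1-\int_0^T(\dv F_x-\gamma)(\bar z_t)\,\bar J_t\,dt<1,
\]
a contradiction.

\emph{Step 4: Equality.} Let $0\le\psi_R\le1$ be a smooth cutoff that equals one on $\{|u|\le R\}$, vanishes on $\{|u|\ge2R\}$, and has gradient $O(1/R)$. By the divergence theorem, (R2) and (R3),
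\[
\int_{|u-x|>r}\psi_R\,\dv F_x=-\int_{|u-x|=r}F_x\cdot\mathbf n\,dS-\int F_x\cdot\nabla\psi_R\longrightarrow1
\]
as $r\to0$ and $R\to\infty$. By Fatou's lemma, the nonnegative continuous function $\gamma-\dv F_x$ has integral zero on $\R^D\setminus\{x\}$, so it vanishes. Finally, $F_x$ is locally integrable and has unit flux into $x$. This proves \eqref{eq:gauss}.
\end{proof}

\section{Proof of the Classification}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Theorems~\ref{thm:energy} and~\ref{thm:gauss}, and divide the matrix field of Theorem~\ref{thm:energy} by $q$. This gives the equivalence. Part (ii) follows from \eqref{eq:field}.

By (R2), the radial derivative of $G_x$ near $x$ is negative and of order $|u-x|^{1-D}$. Thus $G_x\asymp|u-x|^{2-D}$. At a local minimum of $E_\mu$ away from the data, we would have
\[
-\gamma=\dv(A\nabla E_\mu)=\tr(A\nabla^2E_\mu)\ge0,
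\]
which is impossible. This proves (iii).

For (i), take two regular models satisfying \eqref{eq:electro} with the same $A$ and $\gamma$, and put $H=G_x-G_x'$. The bounds near $x$ show that $H\in W^{1,1}_{\rm loc}(\R^D)$. Since $\dv(A\nabla H)=0$ in distributions, $H$ is smooth by elliptic regularity. Testing against $\psi_R\arctan H$ and using (R3) gives
\[
\int\psi_R\frac{\nabla H^\top A\nabla H}{1+H^2}\le\frac CR\int_{R<|u|<2R}|A\nabla H|\longrightarrow0.
\]
Hence $\nabla H=0$.
\end{proof}

\section{Analysis of Affine Models}\label{app:affine}

\begin{lemma}[Regularity]\label{lem:affine}
Let $\xi$ have a positive Schwartz density $\varphi$, and let $t$ have density $p$ on $[0,1]$. Let $a,b\in C^2[0,1]$ satisfy $a(0)=1$, $b(0)=0$, $\dot b(0)>0$, and $b>0$ on $(0,1]$. Suppose that
\[
p(t)\big(c(t),d(t)\big)=w_0t^j\big[(\dot a(0),\dot b(0))+O(t)\big]\qquad\text{on }(0,1],
\]
with $w_0>0$ and $-1<j<D-1$. Then the model is regular of order $s=D-j$, and
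\begin{equation}\label{eq:k}
k_x(z)=w_0\int_0^\infty\lambda^{s-1}\varphi_x(\lambda z)\,d\lambda,
\end{equation}
where $\varphi_x$ is the density of $\dot a(0)x+\dot b(0)\xi$. If $j=0$, then $q\equiv w_0$.
\end{lemma}

\begin{proof}
With $\xi=(u-ax)/b$, the kernel is
\[
F_x(u)=-\int_0^1p(t)\,(cx+d\xi)\,b^{-D}\varphi(\xi)\,dt.
\]
For $u\ne x$, the rapid decay of $\varphi$ and its derivatives permits differentiation under the integral. This gives (R1).

Put $u=x+r\theta$ with $\frac12\le|\theta|\le2$, and substitute $t=r\tau$. Then
\[
\xi=\frac tb\,\frac\theta\tau+\frac{1-a}b\,x,\qquad
\frac tb=\frac1{\dot b(0)}+O(t),\qquad\frac{1-a}b=-\frac{\dot a(0)}{\dot b(0)}+O(t).
\]
The ratio $t/b$ is bounded above and below. By the mean value theorem and rapid decay, for every $N$,
\[
r^{s-1}F_x(x+r\theta)=-w_0\int_0^{1/r}\Big[\tau^{-s-1}\varphi_x(\theta/\tau)\,\theta+O\big(r\tau^{1-s}\min(1,\tau^N)\big)\Big]d\tau.
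\]
The same error bound holds after one derivative in $\theta$, locally uniformly in $x$. The error integrates to $O(r^\beta)$ for any $\beta<\min(1,s-1)$. The tail of the main term beyond $1/r$ is $O(r^s)$. Substituting $\lambda=1/\tau$ gives (R2) and \eqref{eq:k}.

If $j=0$, polar coordinates give $q=w_0\int\varphi_x=w_0$. Since $\int|F_x|\le\E[|Y|\mid x]<\infty$, (R3) holds.
\end{proof}

Suppose that such a model is exact. Theorem~\ref{thm:gauss} gives $j=0$. Subtracting \eqref{eq:gauss} for two data points shows that, for every polynomial $\phi$,
\begin{equation}\label{eq:moment}
\int F_x\cdot\nabla\phi\,du-w_0\phi(x)\quad\text{is independent of }x.
\end{equation}
Polynomials are admissible test functions because $|F_x|$ has finite moments of all orders.

Conversely, suppose that $p\,(c,d)=w_0(\dot a,\dot b)$, $a(1)=0$ and $b(1)=1$. For every test function $\phi$,
\begin{equation}\label{eq:flat}
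\int F_x\cdot\nabla\phi\,du=-w_0\int_0^1\frac d{dt}\E\,\phi(ax+b\xi)\,dt=w_0\big(\phi(x)-\E\,\phi(\xi)\big).
\end{equation}
This is \eqref{eq:gauss} with $\gamma=\varphi$, as in \cite{btm}. Such a model is exact.

\begin{proof}[Proof of Corollary~\ref{cor:straight}]
Lemma~\ref{lem:affine} applies, with $\varphi_x(z)=\varphi(x+z)$. If the model were energy-based, every $k_x$ would be even by Theorem~\ref{thm:energy}. Take $x=he$, with $|e|=1$ and $h\to\infty$. Formula \eqref{eq:k} gives $k_x(e)\to0$ and $k_x(-e)\to\infty$, so $k_x$ is not even for large $h$. Together with Theorem~\ref{thm:energy}(d), this proves (i).

If $w=w_0$ almost everywhere, \eqref{eq:flat} gives exactness. Conversely, assume exactness, and apply \eqref{eq:moment} to the $l$-th power of the first coordinate. Comparing the coefficients of degree $l$ in $x$ gives
\[
l\int_0^1w(t)(1-t)^{l-1}\,dt=w_0\qquad(l\ge1).
\]
Thus $w-w_0$ is orthogonal to all polynomials on $[0,1]$, and vanishes almost everywhere.
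\end{proof}

\paragraph{Verification of Table~\ref{tab:models}.}
Lemma~\ref{lem:affine} gives the orders, and Corollary~\ref{cor:straight} gives the third and fourth rows. Let $\phi_t$ be the density of $\mathcal N(ax,b^2I)$, so that $-\xi\phi_t=b\nabla\phi_t$.

In the first two rows, $F_x=\nabla\int_0^1d(t)b(t)\phi_t\,dt$, so both models are energy-based. Noise prediction is not exact: $\int F_x\,du=0$ for all $x$, which contradicts \eqref{eq:moment} for linear $\phi$. The denoising residual is not exact because $s\neq D$.

The last row is exact by \eqref{eq:flat}. For standard Gaussian $\gamma$, the identity $a^2+b^2=1$ gives
\[
\gamma\,\nabla(\phi_t/\gamma)=\Big(u-\frac\xi b\Big)\phi_t=-\frac ab(a\xi-bx)\phi_t.
\]
The target is $\frac\pi2(a\xi-bx)$, and therefore
\[
\frac{F_x}\gamma=\int_0^1\nabla(\phi_t/\gamma)\,\frac{\pi b}{2a}\,dt.
\]
The right side is curl-free on $\R^D\setminus\{x\}$, so it is a gradient. Theorem~\ref{thm:energy}(c) holds with $A=\gamma I$. The measure $\frac{\pi b}{2a}\,dt=d(-\log a)$ is Ornstein--Uhlenbeck time.

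\end{document}
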